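# PERIODS OF MINORITY GAMES WITH RANDOM INITIAL UTILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game with payoff $g(x)=\operatorname{sgn}(x)$, randomly drawn strategies and independent initial utilities from a common atomless distribution. The population tends to infinity at fixed memory $m$. This game is deterministic, and we ask which periods it can have. We prove that every way of resolving the branchings of the Markov diagram of the usual game occurs with positive limiting probability. The period is $k\cdot2^{m+1}$, where $k=1$ corresponds to an Euler circuit of the de Bruijn graph. The largest possible $k$, over all initial histories, is $\exp\Theta(2^m)$. If the initial utilities have a bounded density dilated by a factor $\lambda\to\infty$, the multiple $k$ has limiting probability of exact order $\lambda^{-(1+\lceil\log_2k\rceil)/2}$. We prove this for $k=2$ and all $m$, and for $2\le k\le2^{2^m/m^5}$ when $m$ is large. In particular, the game misses all Euler circuits with probability of order $1/\lambda$.

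*Keywords:* Minority game, initial conditions, de Bruijn graph, Euler circuit, rotor walk

## 1. Introduction

The minority game (MG) [1] describes agents who repeatedly try to choose the less popular of two actions, using the last $m$ outcomes. In a large population, every second occurrence of a history tends to reverse the outcome of the preceding one [2], and the demand has a statistical period $2\cdot2^m$ [3]. This number is the length of an Euler circuit of the de Bruijn graph on which the histories move [4]. Euler circuits appear as attractors when the random decisions of undecided agents are averaged out [5].

Wawrzyniak and Wiślicki [6, 7] represented the game with steplike payoff and zero initial utilities as a finite Markov chain. In section 7 of ref. [6] they also consider initial utilities which remove all ties. They state, without proof, that the resulting deterministic game follows an Euler circuit and that the Markov description loses its use. We ask instead what the complete list of periods of this game is, and how likely each of them is.

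The closest earlier work is by Acosta, Caridi, Guala and Marenco. In ref. [8] they prove that the reversal of outcomes is exact in a population containing every possible agent. In ref. [9] they let undecided agents play a favourite strategy, which amounts to very small initial utilities, and study the resulting periodic sequences on the de Bruijn graph. We claim no novelty for eventual periodicity, or for the period being some multiple of $2^{m+1}$. Also known is the case in which the outcomes after each history strictly alternate. The game is then a rotor walk, whose limit cycles are Euler circuits [10, 11].

We find that the diagram of ref. [6] still governs the game. Each of its simple cycles is the attractor with positive limiting probability, and some of these cycles are doubly exponentially long in $m$. We also extend the theorem on rotor walks: if the choice depends on the state at only $r\ge1$ histories, the period is at most $2^{r-1}$ Euler lengths. This bound is attained for a wide range of $r$, and it gives the exact order of the probability of a period when the initial utilities are widely spread.

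The last-exit argument in section 6.1 is standard for rotor walks [11], and the joining of cycles in Appendix B is standard for shift registers [12].

## 2. Formal definition of the game

Let $V=\{-1,+1\}^m$ be the set of $P=2^m$ histories. We abbreviate the letters to $\pm$ and write $\bar y=-y$. The de Bruijn graph has vertex set $V$. Its edge set $E$ consists of the $L=2P$ words $xuy$, where $x,y$ are letters and $u$ has length $m-1$. The edge $xuy$ leads from $xu$ to $uy$. The four edges with the same middle $u$ form the *square* of $u$. Any three of them connect all vertices of the square.

Connectedness always ignores directions. A subgraph is *balanced* if the in-degree equals the out-degree at each vertex. A connected balanced subgraph has an *Euler circuit*, a closed walk using each of its edges once, from any of its vertices.

The number $N$ of agents is odd. Each agent draws $S\ge2$ strategies $\beta\in\{-1,+1\}^V$ uniformly. Each of the $NS$ strategies receives an initial utility from a fixed atomless distribution. All these draws are independent. The initial history $\mu(0)=o$ is fixed.

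At time $t$ every agent plays $\beta(\mu(t))$, where $\beta$ is its strategy of highest utility. The aggregated demand $A$ is the sum of the actions, and the minority action is $a^*(t)=-\operatorname{sgn}A$. The history moves along the edge $\mu(t)a^*(t)$, and every strategy gains $\beta(\mu(t))a^*(t)$.

If $n_t(e)$ counts the traversals of the edge $e$ before time $t$, then
$$U_\beta(t)=U_\beta(0)+\beta\cdot w(t),\qquad w_v(t)=n_t(v+)-n_t(v-).\tag{1}$$
We call $w$ the *score vector* and $x=(\mu,w)$ the *state*. Almost surely no two initial utilities differ by an integer. There are then no ties, the action of an agent is a function $a(x)$ of the state, and so is the demand $A(x)$.

Consider the following diagram on states with $w\in\{-1,0,1\}^V$. If $w_\mu\ne0$, there is one transition, with $a^*=-w_\mu$. If $w_\mu=0$, the state is *branching* and both values of $a^*$ are allowed. Let $\mathcal X$ be the set of states reachable from $(o,0)$, and $\mathcal B\subset\mathcal X$ the set of branching ones. For $m=1$ this is the twelve-state diagram of ref. [6].

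Paths of the diagram from $(o,0)$ correspond to *admissible* walks from $o$. In such a walk, for every $j$, the exits number $2j-1$ and $2j$ from any vertex use different edges. We call the first exit of each pair a *choice*.

A *rule* is a map $\tau:\mathcal B\to\{-1,+1\}$. The game *obeys* $\tau$ if $-\operatorname{sgn}A(x)$ equals $\tau(x)$ on $\mathcal B$ and $-w_\mu$ on $\mathcal X\setminus\mathcal B$. A rule determines an eventually periodic path from $(o,0)$, and we denote its least period by $T(\tau)$. Since $w$ is bounded, this is also the least eventual period of $a^*(t)$.

A history is *sensitive* if $\tau$ takes both values on the branching states with that history. The number of sensitive histories is denoted by $r(\tau)$.

## 3. Phenomenology of periods

Our first result says that the diagram is the only constraint on the dynamics.

**Theorem 1.** *Fix $m\ge1$, $S\ge2$, the history $o$ and an atomless distribution of initial utilities. As $N\to\infty$, the probability that the game obeys a rule $\tau$ tends to a limit $p(\tau)$. These limits sum to one, and $p(\tau)>0$ for every rule.*

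The attractors of positive limiting probability are therefore exactly the simple cycles of the diagram. The second result describes their lengths.

**Theorem 2.**

*(a) For every rule, $T(\tau)=kL$ with an integer*
$$k\le2^{\max(r(\tau)-1,\,0)},\tag{2}$$
*and every edge is used $k$ times per period.*

*(b) Let $k=2$ and $m\ge1$, or let $m$ be sufficiently large and $2\le k\le2^{P/m^5}$. For every $o$ there is a rule with $T(\tau)=kL$ and $r(\tau)=1+\lceil\log_2k\rceil$.*

*(c) There are numbers $K_m=2^{(1/4-o(1))P}$ such that, if $m$ is large and $o$ has $\lfloor m/2\rfloor$ letters $+$, every $kL$ with $1\le k\le K_m$ is the period of a rule.*

Since $r(\tau)\le P$, the largest multiple over all initial histories lies between $2^{(1/4-o(1))P}$ and $2^{P-1}$.

Write $\mathcal P$ for the limiting distribution $p$ on rules. The third result gives the probabilities for widely spread initial utilities.

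**Theorem 3.** *Fix $m$, $S$, $o$ and a bounded probability density $f$. Let the initial utilities be $\lambda$ times independent variables with density $f$. As $\lambda\to\infty$,*
$$p(\tau)\asymp\lambda^{-r(\tau)/2}\tag{3}$$
*for every rule. Consequently $\mathcal P[T\ne L]\asymp1/\lambda$ for every $m\ge1$, and for $m,k$ as in Theorem 2(b),*
$$\mathcal P[T=kL]\asymp\lambda^{-(1+\lceil\log_2k\rceil)/2}.\tag{4}$$

Here $\asymp$ means that the ratio stays between two positive constants independent of $\lambda$. The limit $N\to\infty$ is always taken first.

## 4. The space of states

We first show that the score vector almost determines the history.

**Lemma 1.** *(a) Two admissible walks end in the same state if and only if their edge counts differ by a constant.*

*(b) If they end with the same score vector at different histories, these histories are $u+$ and $u-$, where all letters of $u$ are equal.*

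*Proof.* A constant difference of counts changes neither the score vector nor the endpoint. Conversely, let the walks end at $\mu$ and $\mu'$ with the same $w$. By eqn (1), the difference of their counts has a common value $\kappa(v)$ on the two edges leaving $v$. Counting entries and exits gives
$$\kappa(+u)+\kappa(-u)-2\kappa(uy)=\mathbf 1[uy=\mu]-\mathbf 1[uy=\mu']\tag{5}$$
for all $u$ and $y$. If $\mu=\mu'$, each value of $\kappa$ is the mean of the values at the two predecessors. The maximum principle shows that $\kappa$ is constant, which proves (a).

Let $\mu\ne\mu'$. The parity of the left side of (5) does not depend on $y$, so $\{\mu,\mu'\}=\{u+,u-\}$ for some $u$. For $m=1$ we are done, so let $m\ge2$.

Subtracting the two equations for this $u$ gives $|\kappa(u+)-\kappa(u-)|=1$. The mean value property holds at all other vertices, so both extremes of $\kappa$ are attained in $\{u+,u-\}$. Thus $\kappa$ takes two consecutive integer values. Eqn (5) now forces $\kappa$ to be constant on the square of every $u'\ne u$.

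Let $c$ be opposite to the last letter of $u$. Appending $c$ to $u'$ and deleting the first letter gives a word different from $u$, whose square shares the vertex $u'c$ with the square of $u'$. Repeating this leads to $c^{m-1}$. Hence $\kappa$ has a single value on all squares other than that of $u$.

One of the vertices $uy$ therefore lies in no other square. Its last $m-1$ letters must form $u$, so all its letters are equal. ∎

For a real function $\Psi$ on $\{-1,0,1\}^V$, define a function on $\mathcal B$ by
$$d\Psi(\mu,w)=\Psi(w+e_\mu)-\Psi(w-e_\mu),$$
where $e_\mu$ is a unit vector.

**Lemma 2.** *Every real function on $\mathcal B$ has the form $d\Psi$.*

*Proof.* For every $(\mu,w)\in\mathcal B$ draw a link between the vectors $w\pm e_\mu$. Different states give different links. It suffices to show that the links form a forest, because differences can be prescribed freely along a forest.

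If $\mu=xu$, the ends of the link are score vectors of states in $\mathcal X$ with histories $u+$ and $u-$. By Lemma 1(b), either end determines $u$. All links of a connected component therefore have the same $u$, and they change only the coordinates $+u$ and $-u$.

A cycle would have to consist of four links. They would come from two states with history $+u$ and $w_{-u}=\pm1$, and two states with history $-u$ and $w_{+u}=\pm1$. The corner with $w_{+u}=1$ and $w_{-u}=-1$ is then reached both with history $u+$ and with history $u-$. Lemma 1(b) gives $u=c^{m-1}$ for some letter $c$.

One of the four states has history $\bar cu$ and $w_{cu}=c$. In this state the last exit from $c^m$ was along its loop, yet the walk is at another vertex. This is impossible. ∎

## 5. Analysis of the aggregated demand

### 5.1. Mean demand

Fix a state $(\mu,w)$ and an agent with strategies $\beta^1,\dots,\beta^S$. Put $\epsilon_s=\beta^s(\mu)$ and write its utilities as $Y_s+\epsilon_sw_\mu$. The $\epsilon_s$ are independent fair signs, independent of the $Y_s$. If $w_\mu=0$, it follows that $\mathbb E\,a(\mu,w)=0$.

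Let $w_\mu\ne0$, condition on the $Y_s$, and pair each vector $\epsilon$ with $-\epsilon$. For one member of the pair, the strategy with the largest $Y_s$ recommends $w_\mu$. That strategy is then played, so the conditional mean of $w_\mu a$ is nonnegative.

If all $Y_s$ differ by less than 2 and $\epsilon$ is not constant, both members of the pair give the action $w_\mu$. This has positive probability, since the strategies may agree outside $\mu$ and have close initial utilities. Hence
$$w_\mu\,\mathbb E\,a(\mu,w)>0\qquad\text{if }w_\mu\ne0.\tag{6}$$

### 5.2. Fluctuations of demand

The *gap* of an agent is the difference between its two largest initial utilities. Suppose that the gap is below 2 and that the strategies, in decreasing order of initial utility, are $\beta,\beta',\dots,\beta'$. Put $\omega=(\beta+\beta')/2$ and $\xi=(\beta-\beta')/2$. The agent plays $\beta$ if $\xi\cdot w\ge0$ and $\beta'$ otherwise, so its action is
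$$a_{\beta\beta'}(\mu,w)=\omega_\mu+\xi_\mu\,(\operatorname{sgn}+\delta)(\xi\cdot w).\tag{7}$$
Here $\operatorname{sgn}0=0$ and $\delta$ is the indicator of zero.

**Lemma 3.** *The functions $a_{\beta\beta'}$ span all real functions on $\mathcal B$.*

*Proof.* The span contains $\omega_\mu=(a_{\beta\beta}+a_{\beta'\beta'})/2$. Exchanging $\beta$ and $\beta'$ changes only the sign of $\delta$ in (7). The span therefore contains $\xi_\mu\theta(\xi\cdot w)$ for every $\xi\in\{-1,0,1\}^V$ and for both $\theta=\operatorname{sgn}$ and $\theta=\delta$.

By Lemma 2 it suffices to obtain $d\Psi$ for the monomials
$$\Psi(w)=\prod_{v\in I}w_v\prod_{v\in J}w_v^2,\qquad I\cap J=\emptyset,$$
which form a basis of the functions on $\{-1,0,1\}^V$. We may assume $I\neq\emptyset$, since otherwise $d\Psi=0$. Define the coefficients
$$c(\xi)=\prod_{v\in I}\xi_v\prod_{v\in J}(3\xi_v^2-2)\prod_{v\notin I\cup J}\delta(\xi_v)$$
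and the operators
$$\nabla_1\theta(s)=\theta(s+1)-\theta(s-1),\qquad\nabla_2\theta(s)=\theta(s+1)-2\theta(s)+\theta(s-1).$$

We sum $c(\xi)\xi_\mu\theta(\xi\cdot w)$ one coordinate at a time. Since $w_\mu=0$, the sum over $\xi_\mu$ gives 2 if $\mu\in I$ and 0 otherwise. In the first case, the sum over $\xi_v$ applies $w_v\nabla_1$ for $v\in I\setminus\{\mu\}$, and $w_v^2\nabla_2$ for $v\in J$. With $i=|I|-1$ and $j=|J|$ we obtain
$$\sum_\xi c(\xi)\,\xi_\mu\,\theta(\xi\cdot w)=(\nabla_1^i\nabla_2^j\theta)(0)\;d\Psi(\mu,w).\tag{8}$$

It remains to make the constant in (8) nonzero. For even $i$ take $\theta=\delta$. By Fourier inversion the constant is, up to sign,
$$\frac1{2\pi}\int_0^{2\pi}(2\sin\phi)^i(2-2\cos\phi)^j\,d\phi>0.$$
For odd $i$ take $\theta=\operatorname{sgn}$. The function $\nabla_1\operatorname{sgn}$ equals $1,2,1$ at $-1,0,1$ and vanishes elsewhere. The constant is then, up to sign,
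$$\frac1{2\pi}\int_0^{2\pi}(2\sin\phi)^{i-1}(2-2\cos\phi)^j(2+2\cos\phi)\,d\phi>0.\qquad∎$$

*Proof of Theorem 1.* The set $\mathcal X$ is finite, and $A$ is a sum of $N$ independent copies of the function $a$. By (6) and the law of large numbers, $\operatorname{sgn}A=w_\mu$ on all of $\mathcal X\setminus\mathcal B$ with probability tending to one.

On $\mathcal B$, the vector $A/\sqrt N$ converges in distribution to a centred Gaussian vector $G$ with covariance $\Sigma=\mathbb E[aa^{\mathsf T}]$. Let $\eta>0$ be the probability that the gap is below 2. Strategies are independent of initial utilities, so
$$\mathbb E\big[aa^{\mathsf T};\ \text{gap}<2\big]\succeq\eta\,\Sigma_*,\qquad\Sigma_*=2^{-PS}\sum_{\beta,\beta'}a_{\beta\beta'}a_{\beta\beta'}^{\mathsf T}.\tag{9}$$
By Lemma 3, $\Sigma_*$ is positive definite, and hence so is $\Sigma$. Thus $G$ has an everywhere positive density. The limit $p(\tau)$ is the probability of the orthant $\operatorname{sgn}G=-\tau$. These probabilities are positive and sum to one. ∎

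### 5.3. Case $m=1$

In the numbering of ref. [6], the branching states $(\mu;w_-,w_+)$ are
$$x_1=(-;0,0),\quad x_2=(+;0,0),\quad x_3=(+;1,0),\quad x_4=(-;0,-1).$$
From each of them, the next branching state is one of its two neighbours in the cyclic order $x_1,x_3,x_4,x_2$. Fourteen rules end by oscillating between two neighbours and have period 4. The two rules $(\tau(x_1),\dots,\tau(x_4))=\pm(+,+,-,-)$ go all the way round and have period 8. The first of them produces the outcomes $+,-,-,-,+,+,+,-$.

Let $S=2$ and let the initial utilities lie in $[0,1]$. By (7), $G$ has unit variances and $\Sigma_{14}=\Sigma_{23}=3/4$, $\Sigma_{34}=-1/4$. The other covariances vanish. Integrating Plackett's formula [13] for the derivative of an orthant probability with respect to $\Sigma_{34}$ gives
$$\mathcal P[T=8]=\frac1{2\pi^2}\left[\arccos^2\frac34-\int_0^{1/4}\arccos\frac{9s}{7-16s^2}\,\frac{ds}{\sqrt{1-s^2}}\right]\approx0.0086.$$
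An event of this size is easily missed in simulations.

## 6. Analysis of the period

### 6.1. Upper bound

*Proof of Theorem 2(a).* By Lemma 1(a), all edges are used the same number $k$ of times per period. Let $v_0$ be a sensitive history, or any history if none is sensitive. The limit cycle contains exactly $k$ branching states with history $v_0$.

Consider times at which the walk is in one of these states and every vertex has already been left. At such a time, record the most recent choice $\sigma(v)$ at every $v\ne v_0$. The record can vary only at sensitive histories, so it takes at most $2^{\max(r(\tau)-1,0)}$ values. It suffices to show that equal records at times $t$ and $t'$ imply equal states.

Put $\Delta=n_t-n_{t'}+c$, with the integer $c$ chosen so that $\Delta$ vanishes on both edges leaving $v_0$. This is possible because $w_{v_0}=0$ at both times. Both walks end at $v_0$, so $\Delta$ has equal inflow and outflow at every vertex.

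For $v\ne v_0$, the values of $n_t$ on the exits $\sigma(v)$ and $-\sigma(v)$ are
$$\lceil\nu_v/2\rceil\quad\text{and}\quad\lfloor\nu_v/2\rfloor,$$
where $\nu_v$ is the number of exits from $v$. The values of $n_{t'}-c$ have the same form with another integer $\nu_v'$. Let $W=\{v\ne v_0:\nu_v>\nu_v'\}$.

Then $\Delta\ge0$ on edges starting in $W$, and $\Delta\le0$ on all other edges. The total flow out of $W$ equals the total flow into $W$. Hence $\Delta=0$ on every edge from $W$ to its complement.

For $v\in W$, however, $\Delta>0$ on the edge of the last exit from $v$ before time $t$. Last exits from $W$ therefore stay in $W$. But following last exits from any vertex leads to the present position $v_0$, because their times increase along the way. Thus $W$ is empty and $\Delta\le0$.

Exchanging $t$ and $t'$ gives $\Delta=0$. The two states are equal by Lemma 1(a). ∎

### 6.2. Construction of long cycles

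To obtain a long period we store a counter in the edges whose traversal has been postponed.

A *register* is a connected balanced subgraph $H$ with at least one edge. A *content* of $H$ is a connected balanced subgraph $X\subseteq H$ with the same vertex set. If $H$ has one vertex, $X$ may have no edges. Vertex-disjoint registers $H_1,\dots,H_q$, $q\ge2$, form a *system* if the remaining edges form a connected graph $M$ which contains $o$ and meets every $H_i$.

**Lemma 4.** *Suppose that each register of a system has $K$ different contents, labelled $1,\dots,K$. Let $(z_j)$ be a $k$-periodic sequence of labels whose $k$ windows $(z_{j+1},\dots,z_{j+q-1})$, $j\bmod k$, are different. Then some rule has period $kL$.*

*Proof.* Fix an Euler circuit $\Gamma$ of $M$ from $o$. Number the registers in the order in which $\Gamma$ first meets them, at vertices $b_1,\dots,b_q$. For each content of $H_i$ fix an Euler circuit from $b_i$. For $j\ge1$ let $X_i^j$ be the content of $H_i$ with label $z_{j+i}$, and put $X_i^0=H_i$.

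In round $j=1,2,\dots$ the walk follows $\Gamma$. On first reaching $b_i$ it *rewrites* $H_i$ before going on. To do so it follows the Euler circuit of $X_i^j$. Whenever it stands on a component of $H_i\setminus X_i^{j-1}$ not yet traversed in this rewriting, it first makes an Euler circuit of that component. All these components are reached, because $X_i^j$ contains every vertex of $H_i$.

Give index $j$ to the steps of this round along $\Gamma$ and $X_i^j$. Give index $j-1$ to the inserted circuits. Every edge receives each positive index once, and at every vertex the exits of index $j-1$ precede those of index $j$. The walk is therefore admissible.

Just before and just after the rewriting, the counts on $H_i$ are, respectively,
$$j-2+\mathbf 1_{X_i^{j-1}}\qquad\text{and}\qquad j-1+\mathbf 1_{X_i^j}.\tag{10}$$
From round 2 on, the walk repeats every $k$ rounds, during which all counts increase by $k$. The states thus repeat after $kL$ steps.

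Suppose that a state occurs in rounds $j,j'\ge2$. By Lemma 1(a) the counts differ by a constant. The counts on $M$ show that the position on $\Gamma$ is the same and that the constant is $j'-j$.

At this position at most one register is being rewritten. Hence, for some $i_0$, all registers $i<i_0$ have been rewritten in the present round and all registers $i>i_0$ have not. By (10), their counts display the labels
$$z_{j+1},\dots,z_{j+i_0-1}\qquad\text{and}\qquad z_{j+i_0},\dots,z_{j+q-1}.$$
The windows at $j$ and $j'$ agree, so $k$ divides $j'-j$, and the two times differ by a multiple of $kL$. Consequently rounds $2,\dots,k+1$ trace a simple cycle of length $kL$ in the diagram.

The walk reaches this cycle within $L$ steps, so by Lemma 1(a) no state is repeated earlier. Let $\tau$ follow this initial path and the cycle. At any other branching state, let $\tau$ copy some choice which the walk makes at the same history. Then $T(\tau)=kL$. ∎

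For the rule just constructed, a history can be sensitive only if its first exit of index $j$ depends on $j$.

*Proof of Theorem 2(b).* For $k=2$ take the two loops as registers, each with two contents, and let $z_j$ alternate. Removing the loops leaves a connected graph on $V$. Only the two homogeneous histories can be sensitive.

For the other values of $k$ put $q=1+\lceil\log_2k\rceil$. For large $m$ we have $q\le P/(2m^4)$. Appendix A gives a system of $q$ registers, each with two contents and at most one sensitive vertex. The choices outside the registers are fixed by $\Gamma$.

We use the classical theorem that the binary de Bruijn graph of order $n$ has a simple cycle of every length from 1 to $2^n$ [12, 14]. With $n=q-1$ it supplies the sequence $(z_j)$.

In both cases Lemma 4 gives $T(\tau)=kL$ and $r(\tau)\le1+\lceil\log_2k\rceil$. The opposite inequality follows from (2). ∎

*Proof of Theorem 2(c).* Appendix B gives a system of two registers with at least $K_m=2^{(1/4-o(1))P}$ contents each. Apply Lemma 4 with $z_j$ running cyclically through $1,\dots,k$. ∎

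## 7. Probability of a period depends on the spread of initial utilities

*Proof of Theorem 3.* An agent whose gap exceeds $2P$ plays the same strategy in every state of $\mathcal X$. Let $\varepsilon$ be the probability that the gap is at most $2P$. Since $f$ is bounded,
$$\varepsilon\le2S^2P\|f\|_\infty/\lambda.$$

The probability $\eta$ in (9) is at least $c/\lambda$. To see this, choose a bounded interval which has positive $f$-mass and also has positive mass to its left. Divide it into $O(\lambda)$ parts shorter than $1/\lambda$. By the Cauchy–Schwarz inequality, two independent variables fall in the same part with probability at least $c'/\lambda$. The other $S-2$ variables fall to the left of the interval with a fixed positive probability.

Splitting $\Sigma$ according to whether the gap exceeds $2P$, we may write
$$G(\mu,w)=\sqrt{1-\varepsilon}\;h_\mu+R(\mu,w).\tag{11}$$
The $h_\mu$ are independent standard normal variables. The vector $R$ is centred Gaussian, is independent of them, and has coordinates of variance $\varepsilon$. By (9) and the bounds on $\varepsilon$ and $\eta$, all eigenvalues of the covariance of $\sqrt\lambda R$ lie between two positive constants.

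Suppose that $\operatorname{sgn}G=-\tau$. At each sensitive history $G$ takes both signs, so $\sqrt{1-\varepsilon}\,|h_\mu|\le\|R\|_\infty$. Conditioning on $R$ gives
$$p(\tau)\le(1-\varepsilon)^{-r(\tau)/2}\,\mathbb E\|R\|_\infty^{r(\tau)}=O(\lambda^{-r(\tau)/2}).$$

Conversely, the following three independent events together imply $\operatorname{sgn}G=-\tau$:

- $1<-\tau(x)\sqrt\lambda\,R(x)<2$ for every $x\in\mathcal B$;
- at each history which is not sensitive, $h_\mu$ has the sign of $-\tau$;
- at each sensitive history, $|h_\mu|\le\lambda^{-1/2}$.

The first two have probabilities bounded away from zero. The third has probability of order $\lambda^{-r(\tau)/2}$. This proves (3).

There are finitely many rules. The probability of a nonempty set of rules therefore has the order given by the smallest $r(\tau)$ in the set. By Theorem 2(a) and (b), this minimum is 2 for $T\ne L$, and $1+\lceil\log_2k\rceil$ for $T=kL$. ∎

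## 8. Conclusions

We studied the MG with steplike payoff and random initial utilities, for $N\to\infty$ at fixed memory. The initial utilities leave the diagram of the game unchanged and freeze one transition at each branching. Any selection of transitions can result, and the period can be doubly exponential in $m$.

The Eulerian behaviour stated in ref. [6] thus fails with positive limiting probability for every atomless distribution. It is recovered for a widely dilated bounded density, with an error of exact order $1/\lambda$. A single sensitive history cannot destroy it, while two can. Within the range of Theorem 2(b), each further one doubles the longest available period.

Our constants depend on $m$, and we have not estimated how large $N$ must be. We have not determined the typical period when the distribution of initial utilities is fixed and $m\to\infty$. The growth rate of the longest period, between $2^{P/4}$ and $2^P$, also remains open.

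## Appendix A. Registers with one sensitive history

Let $m$ be large and $2\le q\le P/(2m^4)$. Write $\rho v=v_2\dots v_mv_1$ for the rotation of a history.

*Step 1: a set of well-separated words.* We choose a set $Z\subset V\setminus\{o\}$ consisting of $q$ rotation classes of size $m$, such that different words of $Z$ have Hamming distance at least 4.

A ball of radius 3 has at most $m^3$ words. For $0<s<m$, the map $v\mapsto v\oplus\rho^sv$ is linear in binary notation, and its kernel has at most $2^{m/2}$ elements. Hence at most $m^42^{m/2}$ words are within distance 3 of one of their nontrivial rotations. Discard these words and the rotations of $o$, and choose classes greedily. Each chosen class excludes at most $m^4$ words, so at least $P/(2m^4)$ classes can be chosen.

*Step 2: the registers.* Join each $v\in Z$ to $\rho v$ in two ways. The *short edge* is $vv_1$. The *detour* is the path of $m+1$ edges spelled by the word $v\,\bar v_1\,\rho v$.

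Number the edges of the detour $s=0,\dots,m$. The middle of edge $s$ consists of the first $m-1$ letters of $\rho^{s+1}v$, with letter $m-s$ flipped if $0<s<m$. These prefixes of words of $Z$ have mutual distance at least 3. For $0<s<m$, the middle therefore determines $s$ and $v$, and its square contains no other short edge or detour edge.

The remaining edges lie in the squares of the words $u=v_2\dots v_m$, $v\in Z$. Such a square contains exactly three of them: the short edge $v_1uv_1$, the first detour edge $v_1u\bar v_1$, and the last detour edge $\bar v_1uv_1$.

It follows that all these edges are different, and that two of them can enter the same vertex only in $Z$. For the $i$-th class, the short edges form a simple cycle $C_i$. The detours form a simple cycle $D_i$ through all vertices of $C_i$. The registers $H_i=C_i\cup D_i$ are vertex-disjoint, and each has the two contents $D_i$ and $H_i$.

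*Step 3: the remaining graph.* In every square, $M$ connects all vertices outside $Z$. Indeed, either three edges of the square remain, or the edge $\bar v_1u\bar v_1$ remains and the other two vertices belong to $Z$.

Now regard $V$ as the edge set of the de Bruijn graph of order $m-1$. Two words lie in a common square exactly when, as edges of that graph, they have a common endpoint. Words of $Z$ have different middles of length $m-2$. Deleting $Z$ thus removes at most one edge from each square of the smaller graph, and leaves it connected.

Therefore $M$ is connected, with vertex set $V\setminus Z$. It contains $o$ and meets every $D_i$, so the registers form a system.

*Step 4: the choices.* Let $v^{(i)}$ be the last vertex of $C_i$ visited by $D_i$, starting from $b_i$. As the Euler circuit of the content $H_i$, use $D_i$ with $C_i$ inserted at $v^{(i)}$. At every other vertex of $H_i$, the first exit of any index is then along $D_i$, whichever content is written. Only $v^{(i)}$ can be sensitive.

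## Appendix B. Registers with exponentially many contents

Let $|u|$ denote the *weight* of a word, the number of its letters $+$. Let $E_s$ be the set of edges of weight $s$. It is a union of rotation classes of words of length $m+1$. Each class is a closed walk, so $E_s$ is balanced.

If two edges differ in one letter, their classes contain edges leaving a common vertex. Hence any union of two or more consecutive sets $E_s$ is connected.

*Step 1: the registers.* With $h=|o|=\lfloor m/2\rfloor$ put
$$H_1=\bigcup_{s\le h-1}E_s,\qquad M=E_h\cup E_{h+1},\qquad H_2=\bigcup_{s\ge h+2}E_s.$$
The vertices of $H_1$ are those of weight at most $h-1$, and the vertices of $H_2$ are those of weight at least $h+1$. The graph $M$ contains $o$ and meets both registers, so they form a system. We count contents of $H_1$. The count for $H_2$ follows by exchanging the two letters.

*Step 2: balanced subgraphs.* Put $b=h-1$. Form an edge set $F$ by taking from the square of $u$:

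- either $\{-u-,\,+u+\}$ or $\{-u+,\,+u-\}$, if $|u|\le b-3$;
- the pair $\{-u+,\,+u-\}$, if $|u|=b-2$;
- the edge $-u-$, if $|u|=b-1$.

Call the squares of the first kind *free*. Their number is
$$\ell=\sum_{s\le b-3}\binom{m-1}{s}=\Big(\frac14-o(1)\Big)P.$$

The set $F$ has one incoming and one outgoing edge at every vertex of weight at most $b-1$, and none elsewhere. It is disjoint from $E_b$. Thus the $2^\ell$ graphs $X=F\cup E_b$ are different, balanced, and have the same vertex set as $H_1$.

Outside the free squares, the only edges of $H_1$ missing from $X$ are $-u-$ with $|u|=b-2$. The other three edges of such a square belong to $X$. Since $H_1$ is connected, $X$ is connected as soon as every free square has all its vertices in one component of $X$.

*Step 3: joining components.* Suppose that the two selected edges of a free square lie in different components. Replace them by the other pair. A connected balanced graph stays connected after the removal of one edge, so this switch merges the two components. Repeating it, we reach a connected $X$ using fewer switches than there were components.

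Each component contains a directed cycle. There are at most $2^{m/2+1}$ cycles of length at most $m/2$, and at most $2P/m$ vertex-disjoint longer ones. Thus $O(P/m)$ switches suffice.

Every one of the $2^\ell$ selections is therefore within $O(P/m)$ switches of a connected one. The number of contents is at least
$$2^\ell\Big/\sum_{s\le O(P/m)}\binom{\ell}{s}=2^{\ell-O(P\log m/m)}=2^{(1/4-o(1))P}.$$

## Appendix C. List of symbols

| Symbol | Meaning |
|---|---|
| $N$, $S$, $m$ | number of agents, strategies per agent, memory |
| $P=2^m$, $L=2P$ | numbers of histories and of edges |
| $o$ | initial history |
| $n_t$, $w$ | edge counts and score vector |
| $\mathcal X$, $\mathcal B$ | reachable states and reachable branching states |
| $\tau$, $T(\tau)$, $r(\tau)$ | rule, its period, its number of sensitive histories |
| $p$, $\mathcal P$ | distribution of rules in the limit $N\to\infty$ |
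| $G$, $\Sigma$ | limit of $A/\sqrt N$ on $\mathcal B$ and its covariance |
| $\lambda$ | spread of initial utilities |
| $H_i$, $X_i^j$, $M$ | register, its content in round $j$, remaining graph |
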